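\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.37in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\DL}{\Delta_{\mathrm{Lip}}}
\newcommand{\DC}{\Delta_{\mathrm{cvx}}}
\newcommand{\DT}{\Delta_{\mathrm{TV}}}

\title{Optimal rates of asymptotic group invariance\\
for weighted means of sub-exponential vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted mean of $n$ independent observations cannot, in general, come
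closer than order $1/n$ to its Gaussian limit. This work shows that it can
become symmetric far faster, and finds the best possible rate for every
nontrivial compact group $G$ of orthogonal maps of $\R^d$, with $d$ fixed.
For nondegenerate iid sub-exponential vectors, there is an unbiased,
root-$n$ consistent linear estimator of the mean, depending only on $G$ and
$n$, whose normalized error is $G$-invariant up to $C\exp(-cr_n)$. Here
$r_n=n^{1/3}$ for finite groups and $r_n=n^{1/(D+3)}\log n$ for infinite
groups, where $D$ is the least integer such that the orbits of dimension at
most $D$ span $\R^d$. The bound covers Lipschitz functions and convex sets,
and also total variation when the one-dimensional marginals have uniformly
bounded densities. A single log-concave distribution shows that no such
estimator can improve the order of $r_n$. For the reflection of the real
line, the rate is attained at an arbitrarily small loss of efficiency. This
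gives one and two sample sign-flip tests for asymmetric, possibly discrete,
sub-exponential data with size error at most $\exp(-n^{1/3-o(1)})$ at dyadic
levels and with the local power of the t-test.
\end{abstract}

\section{Introduction}

Averaging creates symmetry. A normalized sum of skewed random variables is
nearly symmetric about its mean, and for this reason a sign-flip test for a
mean remains approximately valid when its invariance assumption is false.
The usual explanation is that the sum is nearly Gaussian.
\citet{Kashlak} proposed to study asymptotic invariance under a compact group
in its own right, as a nonparametric counterpart of the central limit
theorem, and asked about convergence in total variation and about the role
of the group. Invariance is a much weaker property than normality. How much
sooner can it be reached, and how does the answer depend on the group?

Consider the statistic $\sum_i\theta_iX_i$ with $\sum_i\theta_i^2=1$. By way
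of the Berry--Esseen theorem, \citet{Kashlak} bounds its departure from
reflective symmetry by a multiple of $\sum_i|\theta_i|^3$, which is at least
$n^{-1/2}$. On the other hand, weights that come in pairs $\pm\theta$ give
exact symmetry, but the resulting statistic knows nothing about the mean.
The question of interest is thus how much symmetry is available to a
statistic that still estimates the mean at the rate $n^{-1/2}$.

\begin{example}
Let $X_i+1$ be iid standard exponential. Since $\log(1+x)\le x-x^2/4$ on
$[0,1]$ and $\sum_i\theta_i^4\ge1/n$,
\[
 \Bigl|\E\exp\Bigl(\ii\sum_i\theta_iX_i\Bigr)\Bigr|
 =\prod_i(1+\theta_i^2)^{-1/2}\ge e^{-1/2}\Bigl(1+\frac1{8n}\Bigr).
\]
Hence no weights bring the sum closer than order $1/n$ to the standard
Gaussian. Symmetry, however, only involves the odd cumulants, and these can
be cancelled. Give weight $1$ to a thousand observations and weight $-10$ to
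one more. The weighted mean then has zero skewness for every distribution
with a third moment, and its variance exceeds that of the sample mean by
less than $13\%$.
\end{example}

The main results are stated in Section~\ref{sec:inv}. For each nontrivial
compact group $G\subseteq O(d)$, Theorem~\ref{thm:upper} constructs an
unbiased, root-$n$ consistent linear estimator of the mean whose normalized
error is $G$-invariant up to $C\exp(-cr_n)$, for every nondegenerate
sub-exponential distribution on $\R^d$. Theorem~\ref{thm:lower} gives the
matching lower bound $\exp(-Cr_n)$ for all such estimators. The rate is
$r_n=n^{1/3}$ for every finite group, $n^{1/4}\log n$ for every torus, and
$n^{1/(d+2)}\log n$ for $SO(d)$. In general it is governed by the smallest
orbits of $G$ that span the space. The constants may depend on $G$ and $d$.
For the reflection of the line, Theorem~\ref{thm:sign} attains the optimal
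rate with a variance arbitrarily close to that of the sample mean.

The lower bound is proved in Section~\ref{sec:lower}, using an exponentially
modified Gaussian vector. Section~\ref{sec:tests} turns to hypothesis
testing. For sub-exponential data it gives sign-flip tests for the one sample
problem and the nonparametric Behrens--Fisher problem whose size error at
dyadic levels is smaller than every power of the sample size, and which have
the local power of the tests of Student and Welch. They use neither
auxiliary randomization nor estimates of any moment.

The closest earlier work on weighted sums is that of \citet{KlartagSodin}.
They obtain a normal approximation of order $1/n$, without smoothness
assumptions, from weights with a small third power sum and no arithmetic
structure. Both ideas are taken further here. For typical weights on the
sphere, \citet{Bobkov} reaches order $n^{-3/2}$ with an Edgeworth
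correction. Typical weights, however, have $\sum_i\theta_i=O(1)$ and do not
estimate the mean. Random weights were used to sharpen inference for a mean
by \citet{CsorgoNasari}. Cancelling odd power sums with a few negative
weights is also the idea behind the composition methods of \citet{Suzuki}
and \citet{Yoshida} in numerical integration.

The first order theory of randomization tests without invariance is
developed by \citet{Romano}, \citet{JanssenPauls}, \citet{ChungRomano} and
\citet{CRS}. Higher accuracy is usually sought through prepivoting,
bootstrap iteration or Edgeworth correction
\citep{Beran,HallMartin,HallJing,Fogarty}. Each step gains a fixed power of
$n$, and a smoothness condition is normally required. When bounds on the
support are known, \citet{RomanoWolf} give efficient intervals that are
conservative in finite samples. The tests below need no such bounds, and
their size is controlled from both sides. They apply the subsample method of
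\citet{Hartigan} to block estimates that are very nearly symmetric.

\section{Asymptotic Invariance}
\label{sec:inv}

Let $G$ be a nontrivial compact subgroup of $O(d)$ with normalized Haar
measure $\rho$, and write $\overline P(y)=\int_GP(gy)\,d\rho(g)$. The
Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The letters
$c,C$ denote positive constants that may change from line to line and never
depend on $n$. Let $X,X_1,\ldots,X_n$ be iid in $\R^d$. The following
conditions, with a parameter $K$, are used.
\begin{itemize}
\item[\bf C1] $\E X=0$, and for every unit vector $u$,
 $\E\ip uX^2\ge1$ and $\E\exp(|\ip uX|/K)\le2$.
\item[\bf C2] For every unit vector $u$, the variable $\ip uX$ has a density
 bounded by $K$.
\end{itemize}
After rescaling, C1 holds for any centred distribution with an exponential
moment and a nonsingular covariance. The distribution may be discrete, and
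its covariance need not be $G$-invariant.

Deterministic $d\times d$ matrices $A_1,\ldots,A_n$ are called
\textit{$\Lambda$-admissible weights} if
\[
 \sum_{i=1}^nA_i=nI\qquad\text{and}\qquad\sum_{i=1}^n\|A_i\|^2\le\Lambda n.
\]
For observations $\mu+X_i$, the first condition makes
$\hat\mu=n^{-1}\sum_iA_i(\mu+X_i)$ unbiased, and the second keeps its variance
of order $1/n$. Its normalized error is
\[
 S=\sqrt n(\hat\mu-\mu)=n^{-1/2}\sum_{i=1}^nA_iX_i .
\]
The asymmetry of $S$ is measured by
\[
 \sup_{g\in G}\ \sup_T\ |\E T(gS)-\E T(S)|.
\]
This is denoted by $\DL(S)$ when $T$ ranges over the $1$-Lipschitz functions,
by $\DC(S)$ for indicators of convex Borel sets, and by $\DT(S)$ for
indicators of all Borel sets.

The group enters through the integer
\[
 D=\max_V\ \min_{y\in V\setminus\{0\}}\dim(Gy),
\]
where $V$ ranges over the irreducible invariant subspaces of $\R^d$.
Equivalently, $D$ is the least integer such that the orbits of dimension at
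most $D$ span $\R^d$. Indeed, a nonzero orbit in $V$ spans $V$, and
orthogonal projection onto $V$ cannot raise the dimension of an orbit. In
particular, $D=0$ exactly when $G$ is finite. Set
\[
 r_n=\begin{cases}
 n^{1/3},&G\text{ finite},\\
 n^{1/(D+3)}\log n,&G\text{ infinite}.
 \end{cases}
\]

\begin{example}
Groups of sign changes or permutations of the $d$ coordinates have $D=0$. A
torus of any positive dimension has $D=1$, because its nontrivial irreducible
subspaces are planes. A group that is transitive on the unit sphere, such as
$SO(d)$ for $d\ge2$, has $D=d-1$.
\end{example}

\begin{theorem}
\label{thm:upper}
There is a constant $\Lambda_G$ and, for every $n$, there are
$\Lambda_G$-admissible weights depending only on $G$ and $n$ such that, under
condition C1,
\[
 \DL(S)+\DC(S)\le Ce^{-cr_n}.
\]
If C2 also holds, then $\DT(S)\le Ce^{-cr_n}$. The constants $c,C$ depend only
on $G$, $d$ and $K$.
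\end{theorem}

\begin{theorem}
\label{thm:lower}
There is a log-concave distribution, depending only on $G$ and satisfying C1
and C2 with an absolute constant $K$, such that for every $\Lambda\ge1$, every
$n\ge2$ and all $\Lambda$-admissible weights,
\[
 \min\{\DL(S),\DC(S),\DT(S)\}\ge e^{-Cr_n}.
\]
The constant $C$ depends only on $G$, $d$ and $\Lambda$.
\end{theorem}

For the reflection of the real line, almost no efficiency has to be given up.

\begin{theorem}
\label{thm:sign}
For every $n$ and $\eps\in(0,1]$ there are real numbers $w_1,\ldots,w_n$ with
$\sum_iw_i=n$ and $\sum_i(w_i-1)^2\le\eps n$ that have the following property.
If $d=1$ and C1 holds, then there is a symmetric random variable $Y$ with a
density such that $S=n^{-1/2}\sum_iw_iX_i$ satisfies
\[
 |\E T(S)-\E T(Y)|\le C\exp(-c\eps n^{1/3})
\]
whenever $T$ is $1$-Lipschitz or the indicator of an interval. The constants
$c,C$ depend only on $K$.
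\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:sign} rest on four lemmas. The first
shows that the odd power sums of orders $3$ to $k$ can be cancelled with only
order $k^3$ weights.

\begin{lemma}
\label{lem:weights}
There is an absolute constant $C_0\ge1$ such that, for $\eps\in(0,1]$ and
integers $k\ge3$ and $N\ge C_0(k/\eps)^3$, there are real $w_1,\ldots,w_N$ with
the following properties.
\begin{itemize}
\item[(a)] $\sum_iw_i=N$, $\sum_i(w_i-1)^2\le\eps N$ and
 $\max_i|w_i|\le C_0k/\eps$. At least $N/2$ of the $w_i$ lie in $[1/2,2]$.
\item[(b)] $\sum_iw_i^j=0$ for all odd $j$ with $3\le j\le k$.
\item[(c)] $\sum_i(1-\cos w_ix)\ge\min\{Nx^2/12,k^{3/2}\}$ for
 $|x|\le2^{k^{3/2}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\delta=\eps/100$, $s=2\pi/\delta$ and $N_1=\lfloor(1-\delta)N\rfloor$.
Begin with $N_1$ weights equal to one. Let $\mathcal P$ be the span of
$x^3,x^5,\ldots,x^{2k+1}$.

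\textit{Cancellation with real multiplicities.} Let $x_l=(2l-1)s$ for
$l=1,\ldots,k$. For $P\in\mathcal P$, the ratio $P(x)/x^3$ is a polynomial of
degree less than $k$ in $x^2$. Lagrange interpolation gives
\[
 P(1)=\sum_{l=1}^k\beta_lP(x_l),\qquad
 \beta_l=x_l^{-3}\prod_{j\le k,\,j\ne l}\frac{1-x_j^2}{x_l^2-x_j^2}.
\]
Use $|1-x_j^2|\le x_j^2$ and append the factors with $j>k$, all of which
exceed one, to get
\[
 |\beta_l|\le x_l^{-3}\prod_{j\ge1,\,j\ne l}
 \Bigl|1-\frac{(2l-1)^2}{(2j-1)^2}\Bigr|^{-1}
 =\frac{4}{\pi s^3(2l-1)^4}.
\]
The product was evaluated by differentiating
$\cos(\pi x/2)=\prod_j(1-x^2/(2j-1)^2)$ at $x=2l-1$. Thus
$\sum_l|\beta_l|x_l^2\le\pi/(2s)$.

\textit{Integer multiplicities.} Let $L_0=2ks$ and
$F(x)=-N_1\sum_{l:x_l>x}\beta_l$. Then $\int_0^{L_0}P'F\,dx=-N_1P(1)$ for
$P\in\mathcal P$. The fractional part of $F$ is now replaced by an indicator,
by the argument used for Markov's moment problem \citep{KreinNudelman}. The
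vectors
\[
 \Bigl(\int_0^{L_0}x^{2j}\vartheta(x)\,dx\Bigr)_{j=1}^{k+1},\qquad
 0\le\vartheta\le1\text{ measurable},
\]
form a convex set, which is compact by weak-$*$ compactness. Start from
$\vartheta=F-\lfloor F\rfloor$ and increase the last coordinate as far as
possible. This gives a boundary point, represented by some $\vartheta^*$, with
the same first $k$ coordinates. A supporting hyperplane gives a nonzero
polynomial $\Pi=\sum_{j=1}^{k+1}c_jx^{2j}$ such that $\vartheta^*$ maximizes
$\int\Pi\vartheta$. Hence $\vartheta^*=\mathbf 1\{\Pi>0\}$ almost everywhere,
and $\Pi$ has at most $k$ positive roots.

Let $F^*=\lfloor F\rfloor+\mathbf 1\{\Pi>0\}$ on $[0,L_0)$ and $F^*=0$ on
$[L_0,\infty)$. At each $x>0$ where the integer $J(x)=F^*(x-)-F^*(x+)$ is
nonzero, add $|J(x)|$ weights equal to $x\operatorname{sign}J(x)$. Since
$P\in\mathcal P$ is odd, these new weights satisfy
\[
 \sum P(w)=\sum_{x>0}J(x)P(x)=\int_0^{L_0}P'F^*\,dx=-N_1P(1).
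\]
They therefore cancel the unit weights in (b). The jump of $\lfloor F\rfloor$
at $x_l$ has size at most $N_1|\beta_l|+1$, and the indicator contributes at
most $k+1$ unit jumps. So the sum of $1+w^2$ over the new weights is at most
$\pi N/s+Ck^3s^2$.

\textit{Smoothing and normalization.} With $m=\lceil k^{3/2}\rceil$, add $m$
copies of each of $\pm2^{-1},\ldots,\pm2^{-m}$. These $2m^2\le8k^3$ weights do
not affect (b). If $C_0$ is large, the sum of $1+w^2$ over all added weights is
at most $\delta N$. There are thus at most $N$ weights, and zeros are appended
to make exactly $N$. As $N-N_1\le2\delta N$, it follows that
$\sum(w_i-1)^2\le6\delta N$ and $|\sum w_i-N|\le5\delta N$. Finally, multiply
every weight by $\gamma=N/\sum w_i$, which lies in $[0.95,1.06]$. The average
minimizes the sum of squared deviations, so the new value of $\sum(w_i-1)^2$ is
at most $6\gamma^2\delta N$. This proves (a).

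For (c), if $|\gamma x|\le\pi$, the first $N_1$ weights contribute at least
$2N_1\gamma^2x^2/\pi^2\ge Nx^2/12$. If $\pi<|\gamma x|\le2^m\pi$, then
$2^{-j}|\gamma x|\in[\pi/2,\pi]$ for some $1\le j\le m$, and the weights
$\pm\gamma2^{-j}$ contribute at least $2m$.
\end{proof}

\begin{lemma}
\label{lem:block}
Let $w_1,\ldots,w_N$ be as in Lemma~\ref{lem:weights} and $L=\max_i|w_i|$. Let
$\phi$ be the characteristic function of a real random variable satisfying
C1, and put $\psi(x)=\prod_i\phi(w_ix)$. With $c$ depending only on $K$, the
following hold.
\begin{itemize}
\item[(a)] For $|x|\le1/(4KL)$, $\psi(x)=\exp\{p(x)+R(x)\}$, where $p$ is an even
 polynomial of degree at most $k$ and
 $|R(x)|\le16K^2Nx^2(2KL|x|)^{k-1}$.
\item[(b)] For $|x|\le c2^{k^{3/2}}$,
 $|\psi(x)|\le\exp(-c\min\{Nx^2,k^{3/2}\})$.
\item[(c)] Under C2, $\int|\phi|^2\le2\pi K$, and $|\phi(x)|\le1-c$ for
 $|x|\ge1$.
\end{itemize}
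\end{lemma}

\begin{proof}
Call the variable $X$. For complex $|z|\le1/(2K)$, Jensen's inequality gives
$|\E e^{zX}-1|\le\sqrt2-1$. Hence $\log\E e^{zX}=\sum_{j\ge2}\gamma_jz^j$ is
bounded by one on this disc, and $|\gamma_j|\le(2K)^j$. Substitute
$z=\ii w_ix$ and sum over $i$. The odd terms of degree at most $k$ vanish, and
the terms of higher degree total at most $2\sum_i(2K|w_ix|)^{k+1}$. Since
$\sum_iw_i^2\le2N$, this proves (a).

Let $\tilde X$ be the difference of two independent copies of $X$. Then
\[
 |\phi(x)|\le\exp\bigl\{-\tfrac12(1-|\phi(x)|^2)\bigr\}
 =\exp\bigl\{-\tfrac12\E(1-\cos x\tilde X)\bigr\}.
\]
As $\E\tilde X^2\ge2$ and $\E\tilde X^4\le C$, there is $M=M(K)$ with
$\E\tilde X^2\mathbf 1\{1\le|\tilde X|\le M\}\ge1/2$. Thus
$\Prob(1\le|\tilde X|\le M)\ge1/(2M^2)$. Applying Lemma~\ref{lem:weights}(c)
at $x\tilde X$ on this event proves (b).

The first claim in (c) follows from Plancherel's theorem. For $|x|\ge1$ and
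$\delta\le1$, the set of $y\in[-M,M]$ with $xy$ within $\delta$ of
$2\pi\mathbb Z$ has length at most $6M\delta$. The density of $\tilde X$ is at
most $K$. So, for a small $\delta=\delta(K)$, the inequality
$1-\cos x\tilde X\ge1-\cos\delta$ holds with probability at least $1/(4M^2)$.
This proves the second claim.
\end{proof}

The next lemma uses Theorem~6 of \citet{GariboldiGigante}, which extends the
theorem of \citet{BRV} on spherical designs. It states that on a compact,
connected, oriented Riemannian manifold $\mathcal M$ without boundary, for
every $q\ge C_{\mathcal M}L^{\dim\mathcal M}$, there are $q$ points over which
the average of each Laplace eigenfunction with eigenvalue at most $L^2$ equals
its average over $\mathcal M$.

\begin{lemma}
\label{lem:design}
For every $k\ge3$ there is a multiset $\Gamma$ of at most $Ck^D$ unit vectors
such that $\sum_{y\in\Gamma}P(y)=\sum_{y\in\Gamma}\overline P(y)$ for all
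polynomials $P$ of degree at most $k$, and
\begin{equation}
\label{eq:frame}
 |\Gamma|^{-1}\sum_{y\in\Gamma}\ip uy^2\ge c\qquad\text{for all unit }u.
\end{equation}
The constants depend only on $G$ and $d$.
\end{lemma}

\begin{proof}
Decompose $\R^d$ into irreducible subspaces, and choose in each a unit vector
$e$ with $\dim Ge\le D$. Let $G_0$ and $H_0$ be the identity components of $G$
and of the stabilizer of $e$. The manifold $\mathcal M=G_0/H_0$ is compact and
connected of dimension at most $D$, and it is orientable because $H_0$ is
connected. Give it the metric induced by a bi-invariant metric on $G_0$. Its
Laplacian is then the Casimir operator $-\sum_aE_a^2$, where $(E_a)$ is an
orthonormal basis of the Lie algebra. On homogeneous polynomials of degree $j$,
viewed as symmetric tensors, each $E_a$ is skew-symmetric with norm at most
$Cj$. Hence, if $\deg P\le k$, the function $gH_0\mapsto P(ge)$ is a sum of
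eigenfunctions with eigenvalues at most $Ck^2$.

The cited theorem gives at most $Ck^D$ points of $G_0e$ that average all such
$P$ correctly over $G_0e$. If $\mathcal M$ is a point, $e$ itself does so.
Their images under coset representatives of $G/G_0$ average $P$ correctly over
$Ge$. Repeat these multisets so that their sizes, for the different irreducible
subspaces, agree within a factor of two, and let $\Gamma$ be their union. The
left side of \eqref{eq:frame} is at least
$(2d)^{-1}\sum_e\int\ip u{ge}^2d\rho(g)$. This quadratic form is positive
definite because the orbits span $\R^d$.
\end{proof}

The last lemma is a standard type of smoothing estimate. Its proof is in
Appendix~\ref{app:smooth}.

\begin{lemma}
\label{lem:smooth}
Let $a\in(0,1]$ and $B,\kappa\ge1$. Let $S\in\R^d$ have characteristic function
$f$ and $\E|S|^2\le B$. Suppose that, for all $g\in G$ and $|\xi|\le e^{a\kappa}$,
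\[
 |f(\xi)|\le e^{-a|\xi|^2}+e^{-a\kappa}\qquad\text{and}\qquad
 |f(\xi)-f(g\xi)|\le Be^{-a\kappa}.
\]
Then there is a random vector $Y$ with a $G$-invariant density such that
$|\E T(S)-\E T(Y)|\le Ce^{-c\kappa}$ whenever $T$ is $1$-Lipschitz or the
indicator of a convex Borel set. In particular,
$\DL(S)+\DC(S)\le Ce^{-c\kappa}$. If also
$\int_{|\xi|>e^{a\kappa/d}}|f|^2\le Be^{-a\kappa}$, then
$\DT(S)\le Ce^{-c\kappa}$. The constants depend only on $a$, $B$ and $d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Let $k=\lfloor\eps(n/C_0)^{1/3}\rfloor$. If $k<3$, take all $w_i=1$. Otherwise
take the weights of Lemma~\ref{lem:weights} with $N=n$. The claim is trivial
for $k$ below a constant depending on $K$, so let $k$ be large. The
characteristic function of $S$ is $f(\xi)=\psi(\xi/\sqrt n)$, and
$L\le Cn^{1/3}$. Put $\kappa=c_1k$, with $c_1\le1$ so small that
$2KL\sqrt{\kappa/n}\le e^{-2}$. Recall that $|e^z-e^{z'}|\le|z-z'|$ in the left
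half-plane. For $|\xi|\le\sqrt\kappa$, Lemma~\ref{lem:block}(a) therefore gives
\[
 |f(\xi)-f(-\xi)|\le C\kappa e^{-2k}\le Ce^{-\kappa}.
\]
For $|\xi|\le2^k$, Lemma~\ref{lem:block}(b) gives
$|f(\xi)|\le\exp(-c\min\{\xi^2,\kappa\})$, which also bounds the difference when
$|\xi|>\sqrt\kappa$. Apply Lemma~\ref{lem:smooth} with $G=\{\pm1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k=\lfloor c_0n^{1/(D+3)}\rfloor$ with $c_0=c_0(G,d)$ small. If $k<3$, take
all $A_i=I$. Otherwise take $\Gamma$ from Lemma~\ref{lem:design} and put
$N=\lfloor n/(d|\Gamma|)\rfloor$. For small $c_0$ one has $N\ge C_0k^3$. Take
$w_1,\ldots,w_N$ from Lemma~\ref{lem:weights} with $\eps=1$.

\textit{The weights.} For $l=1,\ldots,d$ in turn, choose a unit vector $u_l$
orthogonal to $z_1,\ldots,z_{l-1}$, choose signs $s_{l,y}=\pm1$ with
$s_{l,y}\ip{u_l}y=|\ip{u_l}y|$, and set
\[
 z_l=|\Gamma|^{-1}\sum_{y\in\Gamma}s_{l,y}\,y .
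\]
By \eqref{eq:frame}, $\ip{u_l}{z_l}\ge c$. Hence $|\det(z_1,\ldots,z_d)|\ge c^d$,
while $|z_l|\le1$. The dual basis $v_1,\ldots,v_d$ thus satisfies
$1\le|v_l|\le C$ and $\sum_lz_lv_l^\top=I$. Let
$\lambda=n/(N|\Gamma|)\in[d,2d]$. Assign to $dN|\Gamma|$ distinct observations
the rank one weights
\[
 \lambda\,s_{l,y}\,w_j\,y\,v_l^\top,\qquad
 1\le l\le d,\quad y\in\Gamma,\quad1\le j\le N,
\]
and give weight zero to the rest. The weights sum to
$\lambda N|\Gamma|\sum_lz_lv_l^\top=nI$, and their squared norms sum to at most
$\Lambda_Gn$. It suffices to prove the bounds for large $n$.

\textit{Low frequencies.} Each $\ip{v_l}X$ satisfies C1 with parameter $CK$. Let
$\phi_l,\psi_l,p_l$ be the corresponding functions in Lemma~\ref{lem:block}. The
characteristic function of $S$ is
\[
 f(\xi)=\prod_{l=1}^d\prod_{y\in\Gamma}
 \psi_l\bigl(\lambda s_{l,y}\ip\xi y/\sqrt n\bigr).
\]
As $p_l$ is even, the signs drop out of the polynomial part of the exponent.
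That part is $\sum_{l,y}p_l(\lambda\ip\xi y/\sqrt n)$, which is a $G$-invariant
function of $\xi$ by Lemma~\ref{lem:design}. Summing the remainders gives
\begin{equation}
\label{eq:low}
 |f(\xi)-f(g\xi)|\le C|\xi|^2\bigl(Ck|\xi|/\sqrt n\bigr)^{k-1}
 \qquad\text{if }Ck|\xi|/\sqrt n\le1/2 .
\end{equation}
Let $\kappa=c_1r_n$ with $c_1$ small, and let $|\xi|\le\sqrt\kappa$. If $D=0$,
then $Ck|\xi|/\sqrt n\le e^{-2}$ and $\kappa\le k$. If $D\ge1$, then
\[
 Ck|\xi|/\sqrt n\le Cn^{-1/8}\sqrt{\log n}\le n^{-1/10}
 \qquad\text{and}\qquad 2\kappa\le\tfrac1{10}(k-1)\log n .
\]
In both cases \eqref{eq:low} is at most $Ce^{-\kappa}$.

\textit{High frequencies.} By \eqref{eq:frame}, at least $c|\Gamma|$ elements of
$\Gamma$ have $|\ip\xi y|\ge c|\xi|$. Lemma~\ref{lem:block}(b) gives
\[
 |f(\xi)|\le\exp(-c\min\{|\xi|^2,k^{3/2}\})\qquad\text{for }|\xi|\le2^{k^{3/2}}.
\]
Since $\kappa\le k^{3/2}$ for large $n$, Lemma~\ref{lem:smooth} applies with a
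small fixed $a$. This bounds $\DL$ and $\DC$.

\textit{Total variation.} Assume C2. Successive use of \eqref{eq:frame} gives
$d$ elements of $\Gamma$ whose determinant is at least $c$ in absolute value.
For each of them, set aside from $f$ one factor
$\phi_1(\pm\lambda w_j\ip\xi y/\sqrt n)$ with $w_j\in[1/2,2]$. By
Lemma~\ref{lem:block}(c) and a linear change of variables, the product of these
$d$ factors has squared $L^2$ norm at most $Cn^{d/2}$. If $|\xi|\ge C\sqrt n$,
at least $cn-d$ of the remaining factors have modulus at most $1-c$. Thus
$\int_{|\xi|\ge C\sqrt n}|f|^2\le Ce^{-cn}$, which gives the last hypothesis of
Lemma~\ref{lem:smooth} for large $n$.
\end{proof}

\subsection{Remark on Efficiency}

The constant $\Lambda_G$ cannot be taken arbitrarily close to one unless
$G=\{\pm I\}$. Indeed, $(1+\eps)$-admissible weights satisfy
$\sum_i|A_i^\top u-u|^2\le\eps n$ for every unit vector $u$. As $\eps\to0$, the
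covariance of $S$ therefore approaches that of $X$, and only $\pm I$ preserve
every covariance matrix.

\subsection{Remark on Group Selection}
\label{sec:selection}

The group in Theorem~\ref{thm:sign} changes the sign of the whole sum. No
comparable result holds for the group $\{\pm1\}^n$ of separate sign changes.
Let $X_i+1$ be standard exponential, let $\sum_i\theta_i^2=1$, and let $\eta_i$
be independent uniform signs. Then
\[
 \E e^{\ii\sum\eta_i\theta_iX_i}
 =\bigl|\E e^{\ii\sum\theta_iX_i}\bigr|\prod_i\cos(\theta_i-\arctan\theta_i).
\]
Since $|\theta-\arctan\theta|\ge|\theta|^3/5$ on $[-1,1]$ and
$\sum_i\theta_i^6\ge n^{-2}$, the product is at most $\exp\{-1/(50n^2)\}$. The
first factor on the right is at least $e^{-1/2}$. So the two characteristic
functions differ at $1$ by at least $1/(100n^2)$, whatever the weights. For this
reason, the tests of Section~\ref{sec:tests} use a subgroup that flips whole
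blocks.

\section{Exponentially modified Gaussian vectors}
\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. Choose an irreducible subspace $V$
on which $G$ acts nontrivially and in which every nonzero orbit has dimension at
least $D$. It has no nonzero fixed vector, so $\int gy\,d\rho(g)=0$ for $y\in V$.
Fix a unit vector $v\in V$ and let
\[
 X=\zeta v+Z,
\]
where $\zeta+1$ is standard exponential and $Z$ is an independent standard
Gaussian vector in $v^\perp$. This distribution is log-concave with covariance
$I$, and it satisfies C1 and C2 with an absolute constant $K$.

Given $\Lambda$-admissible weights, let $y_i$ be the orthogonal projection of
$A_iv$ onto $V$. Then
\begin{equation}
\label{eq:y}
 \sum_iy_i=nv,\qquad\sum_i|y_i|^2\le\Lambda n.
\end{equation}
For a unit vector $u\in V$, let $F_u$ be the distribution function of $\ip uS$
and $M_u(z)=\E e^{z\ip uS}$. With $a_i=\ip u{y_i}/\sqrt n$,
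\begin{equation}
\label{eq:mgf}
 \log M_u(z)=\frac{\sigma_u^2z^2}2+\sum_i\{-\log(1-a_iz)-a_iz\},
 \qquad\sigma_u^2+\sum_ia_i^2\le\Lambda,
\end{equation}
where $\sigma_u^2$ is the variance of the Gaussian part. Define
\[
 \omega=\sup_{u\in V,\,|u|=1}\ \sup_{g\in G}\int_\R|F_u-F_{gu}|\,dx .
\]
Kantorovich duality on the line gives $\omega\le\DL(S)$. By Chebyshev's
inequality the integrand is at most $\min\{\DC(S),\Lambda/x^2\}$, so
$\omega\le4\sqrt{\Lambda\DC(S)}$. Also $\DC\le\DT$. It therefore suffices to show
that $\omega\ge e^{-Cr_n}$.

\subsection{Case of a finite group}

The phase of the characteristic function extends to a half-plane, where harmonic
measure limits how flat it can be near the origin. Estimates of this kind were
used by \citet{BorweinErdelyi}, and they also produce the exponent $1/3$ in trace
reconstruction \citep{DOS,NazarovPeres}.

Since $\int gv\,d\rho=0$, some $u=gv$ has $\lambda:=1-\ip uv\in[1,2]$. By
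\eqref{eq:mgf}, for real $t$ one has $|M_v(\ii t)|\ge e^{-\Lambda t^2/2}$, and the
continuous arguments of $M_v(\ii t)$ and $M_u(\ii t)$ differ by
$n\Psi(t/\sqrt n)$, where
\[
 \Psi(z)=\frac1n\sum_i\bigl\{\arctan(z\ip v{y_i})-\arctan(z\ip u{y_i})\bigr\}
 -\lambda z .
\]
Suppose that $\omega\le e^{-(\Lambda+3)\kappa}$ for some $\kappa\ge1$. For
$0\le t\le\sqrt\kappa$,
\[
 |\sin\{n\Psi(t/\sqrt n)\}|
 \le\frac{|M_v(\ii t)-M_u(\ii t)|}{|M_v(\ii t)|}
 \le t\omega e^{\Lambda t^2/2}\le\frac2\pi e^{-\kappa}.
\]
As $\Psi$ is continuous and $\Psi(0)=0$, it follows that $|\Psi|\le e^{-\kappa}$ on
$[0,\tau]$, where $\tau=\min\{1,\sqrt{\kappa/n}\}$.

Grouping terms by sign, write $\Psi=H_+-H_--\lambda z$, where $H_+$ and $H_-$ are
sums of functions $n^{-1}\arctan(bz)$ with $b>0$, at most $2n$ in total. Each such
function is analytic with positive real part on $\operatorname{Re}z>0$. Hence
\[
 \Theta(z)=\frac{\Psi(z)}{(1+H_+(z))(1+H_-(z))(1+\lambda z)}
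\]
is analytic on this half-plane with $|\Theta|\le3$, and $|\Theta|\le e^{-\kappa}$ on
$(0,\tau]$. On the positive axis $0\le H_\pm\le\pi$, so
$|\Theta(4)|\ge(4-\pi)/\{9(1+\pi)^2\}$.

The map $z\mapsto\sqrt{z^2-\tau^2}$ sends the right half-plane slit along
$(0,\tau]$ onto the right half-plane, and it sends the slit to
$(-\ii\tau,\ii\tau)$. So the harmonic measure of the slit seen from $4$ is
$(2/\pi)\arcsin(\tau/4)\ge\tau/(2\pi)$. The two-constants theorem
\citep[Section~4.3]{Ransford} gives
\[
 \log|\Theta(4)|\le\log3-\kappa\tau/(2\pi).
\]
Thus $\kappa\tau$ is bounded by an absolute constant, and $\kappa\le C_2n^{1/3}$
with $C_2\ge1$ absolute. The supposition therefore fails for
$\kappa=2C_2n^{1/3}$, which proves Theorem~\ref{thm:lower} for finite $G$.

\subsection{Case of an infinite group}

Now $D\ge1$. The following lemma shows that the number of weights used in
Theorem~\ref{thm:upper} is of the smallest possible order. Its first step
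squares a polynomial that vanishes at given points, as in the lower bound for
spherical designs of \citet{DGS}. Here this shows that, unless many $y_i$ are
long, the long ones lie close to a few spheres. A radial polynomial then removes
those spheres, and the remaining vectors are too short to carry the mean.
Monomials refer to a fixed orthonormal basis of $V$.

\begin{lemma}
\label{lem:count}
There is $B\ge1$, depending only on $G$, $V$ and $\Lambda$, with the following
property. If $y_1,\ldots,y_n\in V$ satisfy \eqref{eq:y} and
\begin{equation}
\label{eq:moments}
 \Bigl|\sum_i\{P(y_i)-\overline P(y_i)\}\Bigr|\le B^{-k}
\end{equation}
for every monomial $P$ with $3\le\deg P\le k$, then $k^{D+3}\le Bn$.
\end{lemma}

\begin{proof}
In this proof $c,C,C_1$ depend only on $G$ and $V$.

\textit{Polynomials on orbits.} For a unit vector $e\in V$, choose orthonormal
vectors $e_1,\ldots,e_D$ tangent to $Ge$ at $e$, and let
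\[
 \pi_e(y)=\bigl(\ip y{e_1},\ldots,\ip y{e_D}\bigr)/\ip ye .
\]
The map $g\mapsto\pi_e(ge)$ is a submersion at the identity, where it takes the
value $0$. By the inverse function theorem with parameters, there are a
neighbourhood $U$ of $e$ in the unit sphere, a neighbourhood $O$ of the identity
in $G$ and a cube $\mathcal Q\subset\R^D$ centred at $0$ such that the following
holds for all $y\in U$. One has $\ip{gy}e\ge1/2$ for $g\in O$, and the image of
$\rho|_O$ under $g\mapsto\pi_e(gy)$ dominates $c$ times Lebesgue measure on
$\mathcal Q$.

For a polynomial $p(x)=\sum_{|\beta|\le\ell}p_\beta x^\beta$ on $\R^D$, with
$\ell\ge1$, the function $H_p(y)=\ip ye^\ell p(\pi_e(y))$ is a homogeneous
polynomial of degree $\ell$. Expansion in Legendre polynomials shows that
$\max_\beta|p_\beta|\le C^\ell\|p\|_{L^2(\mathcal Q)}$. Hence
\begin{equation}
\label{eq:orbit}
 \overline{H_p^2}(y)\ge C^{-\ell}|y|^{2\ell}\max_\beta|p_\beta|^2
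 \qquad\text{if }y/|y|\in U .
\end{equation}
Cover the unit sphere of $V$ by finitely many such sets $U_1,\ldots,U_J$.

\textit{Parameters.} Suppose that $k^{D+3}>Bn$. Let $M\ge2$ be a constant, fixed
below independently of $B$, and set
\[
 m=\Bigl\lfloor\frac k{8J+12}\Bigr\rfloor,\quad\ell=4(J+1)m,\quad
 R=\frac m2,\quad L=\frac R{\sqrt{2M}},\quad s_i=\frac{|y_i|^2}{L^2}.
\]
If $B$ is large enough in terms of $G$, $V$, $M$ and $\Lambda$, then $k$ is large,
$L\ge1$, $n\le2^m$, and by \eqref{eq:y},
\begin{equation}
\label{eq:few}
 \#\{i:s_i>1\}\le\frac{8M\Lambda n}{m^2}<(m+1)\binom{\ell+D}D .
\end{equation}

\textit{Long vectors lie near few spheres.} Fix $j\le J$, and let $H_\beta$ be the
polynomial $H_p$ attached to $U_j$ and $p(x)=x^\beta$. Consider
\[
 F(y)=\sum_{|\beta|\le\ell}Q_\beta(|y|^2/L^2)\,H_\beta(y/L),
\]
where the $Q_\beta$ are real polynomials of degree at most $m$. By \eqref{eq:few},
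their coefficients can be chosen, not all zero, so that $F(y_i)=0$ whenever
$s_i>1$. Scale them so that the largest has modulus one, and let $Q$ be a
$Q_\beta$ containing that coefficient.

For $|y|\le L$ one has $|F(y)|\le C^m$. The monomials of $F^2$ have degrees between
$2\ell\ge3$ and $2\ell+4m\le k$, and since $L\ge1$ the moduli of their coefficients
sum to at most $C^m$. By \eqref{eq:moments} and $n\le2^m$,
\[
 \sum_i\overline{F^2}(y_i)\le\sum_iF(y_i)^2+C^mB^{-k}\le C^m .
\]
On the orbit of $y_i$, the function $F$ equals $H_p(\cdot/L)$ with
$p_\beta=Q_\beta(s_i)$. Thus \eqref{eq:orbit} gives
\begin{equation}
\label{eq:Qsmall}
 |Q(s_i)|\le C_1^ms_i^{-\ell/2}\qquad\text{if }y_i\ne0\text{ and }y_i/|y_i|\in U_j .
\end{equation}
The constant $C_1$ can be taken the same for all $j$, and it depends on neither $M$
nor $B$. Fix $M=\max\{2,C_1\}$.

Let $z$ range over the complex roots of $Q$, with multiplicity, and define
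\[
 \tilde Q_j(s)=\prod_{|z|\ge M}(1-s/|z|).
\]
Then $\tilde Q_j(0)=1$, $|\tilde Q_j|\le1$ on $[0,2M]$, and $|\tilde Q_j(s)|\le s^m$
for $s\ge1$. Moreover,
\begin{equation}
\label{eq:Qtilde}
 |\tilde Q_j(s)|\le2^m|Q(s)|\qquad\text{for }s\ge2M .
\end{equation}
To see this, let $q$ be the leading coefficient of $Q$. Since $Q$ has a coefficient
of modulus one, Vieta's formulas give $|q|\prod_z\max\{1,|z|\}\ge2^{-m}$. For
$s\ge2M$, the ratio $|s-z|/\max\{1,|z|\}$ is at least one if $|z|<M$, and at least
$|1-s/|z||$ otherwise. Multiplying these bounds gives \eqref{eq:Qtilde}.

\textit{Removing the spheres.} With $\mathsf T_{2m+1}$ the Chebyshev polynomial, let
\[
 h(r)=\frac{(-1)^mR}{2m+1}\,\mathsf T_{2m+1}(r/R).
\]
This polynomial is odd, $h'(0)=1$, and $|h|\le1/4$ on $[0,R]$. For $r>R$,
\[
 |h(r)|\le\tfrac14(2r/R)^{2m+1}\le\tfrac14(r/L)^{2m+1}.
\]
Define the polynomial
\[
 P(y)=\ip vy\,\frac{h(|y|)}{|y|}\prod_{j=1}^J\tilde Q_j(|y|^2/L^2).
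\]
If $s_i\le2M$, that is $|y_i|\le R$, then $|P(y_i)|\le1/4$. If $s_i>2M$, apply
\eqref{eq:Qsmall} and \eqref{eq:Qtilde} for an index $j$ with $y_i/|y_i|\in U_j$ to
get
\[
 |P(y_i)|\le\tfrac14\,s_i^{m+1/2}\,s_i^{(J-1)m}\,(2C_1)^m\,s_i^{-2(J+1)m}
 \le\tfrac14(2C_1/s_i)^m\le\tfrac14 .
\]
Hence $\sum_iP(y_i)\le n/4$.

On the other hand, $P(y)-\ip vy$ is $\ip vy$ times a radial function, so its average
over $G$ vanishes. Its monomials have degrees between $3$ and $k$, and since
$R,L\ge1$ the moduli of their coefficients sum to at most $C^m$. For large $B$,
\eqref{eq:y} and \eqref{eq:moments} give $\sum_iP(y_i)\ge n-C^mB^{-k}\ge n/2$. This is
a contradiction.
\end{proof}

It remains to pass from $\omega$ to moments. Let $z_0=1/(2\sqrt\Lambda)$. By
\eqref{eq:mgf}, $|\log M_u(z)|\le\Lambda|z|^2$ for complex $|z|\le z_0$. Markov's
inequality then gives $|F_u(x)-F_{gu}(x)|\le2e^{-z_0|x|}$. For $|z|\le z_0/4$,
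integration by parts and the Cauchy--Schwarz inequality give
\[
 |M_u(z)-M_{gu}(z)|\le|z|\int|F_u-F_{gu}|\,e^{z_0|x|/4}dx\le C\sqrt\omega .
\]
Both logarithms have modulus at most $1/64$ on this disc, so they too differ by at
most $C\sqrt\omega$. For $j\ge3$, the coefficient of $z^j$ in \eqref{eq:mgf} is
$j^{-1}n^{-j/2}\sum_i\ip u{y_i}^j$. Cauchy's estimate, averaged over $g$, yields
\[
 \Bigl|\sum_i\{P(y_i)-\overline P(y_i)\}\Bigr|\le(C\sqrt n)^j\sqrt\omega
 \qquad\text{for }P(y)=\ip uy^j .
\]
By polarization, which costs a factor $j^j/j!\le e^j$, the same bound holds for every
monomial of degree $j$, with a larger $C$.

Take $k=\lfloor(Bn)^{1/(D+3)}\rfloor+3$. By Lemma~\ref{lem:count}, condition
\eqref{eq:moments} must fail, so $(C\sqrt n)^k\sqrt\omega>B^{-k}$. Therefore
$\omega\ge(Cn)^{-k}\ge e^{-Cr_n}$ for $n\ge2$. This completes the proof of
Theorem~\ref{thm:lower}.

\section{One and two sample testing}
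\label{sec:tests}

Theorem~\ref{thm:sign} is now applied to randomization tests. Split a real sample
$X_1,\ldots,X_n$ into $b\le n$ blocks of size $N=\lfloor n/b\rfloor$, discarding any
remainder. With the weights of that theorem for $N$ and $\eps$, the \textit{block
estimates} are
\[
 \hat\mu_j=\frac1N\sum_{i=1}^Nw_iX_{(j-1)N+i},\qquad j=1,\ldots,b.
\]
The p-value of the one-sided sign-flip test for $y\in\R^b$ is
\[
 p(y)=2^{-b}\,\#\Bigl\{\eta\in\{\pm1\}^b:\sum_j\eta_jy_j\ge\sum_jy_j\Bigr\}.
\]
It is a multiple of $2^{-b}$, so the attainable size at nominal level $\alpha$ is
$\alpha_b=2^{-b}\lfloor2^b\alpha\rfloor$. For a dyadic level, $\alpha_b=\alpha$ once $b$
is large. Let $\Phi$ be the standard normal distribution function.

\subsection{One Sample Location Test}

\begin{theorem}
\label{thm:one}
Let $X_1,\ldots,X_n$ be iid with mean $\mu$, variance $\sigma^2>0$ and
$\E\exp\{|X_1-\mu|/(K\sigma)\}\le2$. Let $p_n=p(\hat\mu_1,\ldots,\hat\mu_b)$.
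\begin{itemize}
\item[(a)] If $\mu=0$, then with $c,C$ depending only on $K$,
\[
 \sup_{0<\alpha<1}|\Prob(p_n\le\alpha)-\alpha_b|
 \le Cb\exp\{-c\eps(n/b)^{1/3}\}.
\]
If $X_1$ is symmetric about zero, then also $\Prob(p_n\le\alpha)\le\alpha$.
\item[(b)] If $K$ is fixed, $b\to\infty$, $b/n\to0$, $\eps\to0$ and
$\mu=O(\sigma/\sqrt n)$, then
\[
 p_n-\{1-\Phi(\sqrt n\bar X/\sigma)\}\to0\qquad\text{in probability}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $U_j=\sqrt N\hat\mu_j/\sigma$, so that $p_n=p(U_1,\ldots,U_b)$. The inequality
$\sum_j\eta_jy_j\ge\sum_jy_j$ says that $\sum_{j:\eta_j=-1}y_j\le0$. Hence $p$ is
nonincreasing in each coordinate, and every coordinate section of $\{p\le\alpha\}$ is an
interval. If $\mu=0$, replace the $U_j$ one at a time by independent copies of the
variable $Y$ in Theorem~\ref{thm:sign}. Each replacement changes $\Prob(p\le\alpha)$ by
at most $C\exp(-c\eps N^{1/3})$. After the last one, the coordinates are independent,
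symmetric and continuous. The $2^b$ signed sums are then almost surely distinct, and the
rank of the observed sum is uniform, so the probability is $\alpha_b$. If $X_1$ is
symmetric, so are the $U_j$, and the second claim is the usual validity of a
randomization test. This proves (a).

In (b), the $U_j$ are iid with mean $O(b^{-1/2})$, variance in $[1,1+\eps]$ and bounded
fourth moment. Thus $b^{-1}\sum_jU_j^2\to1$ and $b^{-3/2}\sum_j|U_j|^3\to0$ in
probability. The Berry--Esseen theorem, applied to the signs given the data, shows that
\[
 p_n=1-\Phi\Bigl(b^{-1/2}\sum_jU_j\Bigr)+o_P(1).
\]
The sum $b^{-1/2}\sum_jU_j$ differs from $(bN)^{-1/2}\sum_{i\le bN}X_i/\sigma$ by a centred
variable of variance at most $\eps$. As $bN/n\to1$, the latter differs from
$\sqrt n\bar X/\sigma$ by $o_P(1)$.
\end{proof}

Given any sequence $a_n=o(n^{1/3})$, one may let $b\to\infty$ and $\eps\to0$ so slowly
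that the bound in (a) is $O(e^{-a_n})$ for every $K$. By (b), the test then has the same
local power as Student's t-test.

\subsection{Two Sample Test}

When both the variances and the limiting sample proportions differ, the permutation test
for a difference of means has the wrong limiting size \citep{Romano}. Studentization
repairs the limit \citep{ChungRomano}. The next result gives stretched exponential
accuracy, with no restriction on the ratio of the variances or of the sample sizes.

\begin{theorem}
\label{thm:two}
Take two independent iid samples of sizes $n\ge m$, with means $\mu_1,\mu_2$ and variances
$\sigma_1^2,\sigma_2^2$, each satisfying the moment condition of Theorem~\ref{thm:one}.
Form $b\le m$ block estimates $\hat\mu_j$ and $\hat\mu_j'$ from each, and let
$p_{n,m}=p(\hat\mu_1-\hat\mu_1',\ldots,\hat\mu_b-\hat\mu_b')$. If $\mu_1=\mu_2$, then with
$c,C$ depending only on $K$,
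\[
 \sup_{0<\alpha<1}|\Prob(p_{n,m}\le\alpha)-\alpha_b|\le Cb\exp\{-c\eps(m/b)^{1/3}\}.
\]
Let $\tau^2=\sigma_1^2/n+\sigma_2^2/m$. If $K$ is fixed, $b\to\infty$, $b/m\to0$,
$\eps\to0$ and $\mu_1-\mu_2=O(\tau)$, then
$p_{n,m}-\{1-\Phi((\bar X-\bar X')/\tau)\}\to0$ in probability, where $\bar X$ and
$\bar X'$ are the sample means.
\end{theorem}

\begin{proof}
The p-value is monotone in each of the $2b$ independent block estimates. Replace them one
at a time by continuous variables symmetric about the common mean, using
Theorem~\ref{thm:sign} at the scale of each sample. The $b$ differences become
independent, symmetric and continuous, which gives the bound. For the second claim, let $N$
and $N'$ be the block sizes and put
\[
 U_j=\frac{\hat\mu_j-\hat\mu_j'}{\sqrt{\sigma_1^2/N+\sigma_2^2/N'}}.
\]
These variables are iid with mean $O(b^{-1/2})$, variance in $[1,1+\eps]$ and bounded fourth
moment, so the proof of Theorem~\ref{thm:one}(b) applies.
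\end{proof}

\section{Discussion}

For weighted means of iid sub-exponential data, symmetry and normality are reached on very
different scales. Normality is limited by the fourth power sum of the weights, which is
positive. Symmetry is limited by the variance that must be spent on large weights.
Invariance of the cumulants up to order $k$ costs a variance of order $k^{D+3}$ out of a
budget of order $n$, and this fixes the exponent for each group.

The results have some restrictions. The lower bound concerns linear statistics with
deterministic weights, and it is not claimed that the tests of Section~\ref{sec:tests} are
optimal among all tests. Those tests depend on the order of the observations, and the
cancellation needs identical distributions within a block. The constants have not been
optimized, so small samples would call for weights of low order found numerically.

Two questions seem worth pursuing. The first is how the optimal rate behaves when the
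dimension grows with $n$. The second concerns data whose covariance is already
$G$-invariant. The obstruction to full efficiency noted in Section~\ref{sec:inv} then
disappears, and one may ask for which groups the rate $r_n$ can be kept with $\Lambda$
arbitrarily close to one.

\appendix

\section{Proof of the smoothing lemma}
\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\sigma=e^{-a\kappa/(2d)}$, and let $Z$ be an independent standard Gaussian vector. Let
$h$ be the density of $S_\sigma=S+\sigma Z$, and let $Y$ have density $\overline h$. Note
that
\[
 \int_{|\xi|>e^{a\kappa}}e^{-\sigma^2|\xi|^2}d\xi
 \le C\sigma^{-d}\exp(-e^{a\kappa}/2)\le Ce^{-a\kappa}.
\]
Plancherel's theorem and the hypotheses give $\|h\|_2\le C$ and
\[
 \|h-\overline h\|_2^2\le Ce^{-2a\kappa}\sigma^{-d}+Ce^{-a\kappa}\le Ce^{-a\kappa}.
\]
Use the Cauchy--Schwarz inequality on the ball of radius $R=e^{a\kappa/(d+4)}$, and the
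second moment bound outside it, to get
\begin{equation}
\label{eq:L1}
 \int(1+|x|)\,|h-\overline h|\,dx\le CR^{1+d/2}e^{-a\kappa/2}+C/R\le Ce^{-c\kappa}.
\end{equation}
This compares $S_\sigma$ with $Y$ for both classes of functions $T$.

If $T$ is $1$-Lipschitz, then $|\E T(S)-\E T(S_\sigma)|\le\sigma\sqrt d$. Now let $A$ be
convex. If exactly one of $S$ and $S_\sigma$ lies in $A$, then either
$\sigma|Z|>\sqrt\sigma$ or $S_\sigma$ is within $\sqrt\sigma$ of $\partial A$. By the
monotonicity of surface area for convex sets, the part of this neighbourhood of
$\partial A$ inside a ball of radius $r\ge1$ has volume at most $C\sqrt\sigma\,r^{d-1}$.
With $r=\sigma^{-1/(4d)}$,
\[
 |\Prob(S\in A)-\Prob(S_\sigma\in A)|
 \le d\sigma+Cr^{-2}+C\|h\|_2(\sqrt\sigma\,r^{d-1})^{1/2}\le Ce^{-c\kappa}.
\]
This proves the first claim. The bounds on $\DL$ and $\DC$ follow because both classes are
preserved by $G$ and the law of $Y$ is invariant.

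Under the last hypothesis $f\in L^2$, so $S$ itself has a density $h$. Splitting the
frequencies at $|\xi|=e^{a\kappa/d}$ gives $\|h-\overline h\|_2^2\le Ce^{-a\kappa}$. Hence
\eqref{eq:L1} holds for this density, and $\DT(S)\le Ce^{-c\kappa}$.
\end{proof}

\end{document}
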